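# Lee–Yang zeroes and the exact sampling cost of the sign problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighting needs $e^{2N\Delta}$ samples, where $N$ is the size and $\Delta$ the free energy difference between a system and its sign-free reference. We find the best exponent attainable by any adaptive importance sampling followed by any estimator, in two situations. Throughout, a complex field couples to an integer charge with concave entropy, and the weights are accessed only by sampling. If one knows that a neighbourhood of a path through the target is free of zeroes, the exponent, in the limit of a thin neighbourhood, is twice the minimum of $\Delta$ along the path. If one knows the bulk free energy, or a suitable set on which the zeroes accumulate (such as the Lee–Yang circle), the optimal error in the partition function solves an obstacle problem. The exponent is then constant in each phase. For a phase cut off from the real fields by one closed wall, with $\Delta>0$ on and inside it, this exponent is positive exactly when the density of zeroes dominates a multiple of the wall's equilibrium measure. For the mean-field ferromagnet above its critical temperature, it vanishes off the Lee–Yang circle and grows linearly just beyond the Yang–Lee edge.

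---

A complex weight $e^{-W_R(s)-iW_I(s)}$ cannot be sampled. One samples a positive weight $e^{A(s)-W_R(s)}$ instead, and corrects for the difference afterwards. Düring and Kurchan [1] observed that the resulting sum over $e^{\gamma N}$ samples is a Random Energy Model with complex parameters [2]. Only its liquid phase gives the right answer, and for $A=0$ this requires $\gamma>2\Delta$. They proposed optimizing $A$, approaching the target gradually, and applying the same analysis to analytic continuation.

Their bound concerns one estimator, the reweighted average. Continuation [3] and fits of the density of states [4] use the same data differently. So the question remains how small $\gamma$ can be when both the sampling and the estimator are optimized. We show that the answer depends on what is known about the zeroes of the partition function.

- With only local information, the bound $2\Delta$ of [1] holds for every procedure. With a thin zero-free path, one pays for its cheapest point (Theorem 1).
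- With full thermodynamic information, an obstacle problem gives the optimal error, and each phase has a single threshold (Theorem 2).
- The density of zeroes decides whether this threshold is positive behind a wall (Theorem 3), and how it vanishes at a Yang–Lee edge (Theorem 4).

The closest earlier results are the following. Chatterjee and Diaconis [5] found the sample size for the importance sampling estimator with positive weights. Troyer and Wiese [6] proved worst-case NP-hardness, which assigns no exponent to a given model. Lawrence and Yamauchi [7] bounded what contour deformations can achieve. De Forcrand and Rindlisbacher [8] stressed that zeroes force a sign problem in every representation.

Efficient continuation through a zero-free region is Barvinok's method [9]; a version for inexact data is Lemma 7 of [10]. The upper bound in Theorem 1 is an application of that idea. Our contribution is the matching lower bound for each model, together with Theorems 2–4. We also borrow Le Cam's two-point argument, the viewpoint of optimal recovery [11], and the description of large polynomials by subharmonic functions [12]. A related constrained extremal problem determines which eigenvalues the Lanczos method finds [13].

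**Complex fields:** As in [1], the field $h=h_R+ih_I$ couples to an integer $M(s)\in\{0,\dots,N\}$. With $z=e^h$,

$$Z(z)=\sum_s e^{-W_R(s)}z^{M(s)}=\sum_{k=0}^N a_kz^k .$$

Sampling cannot see a constant added to $W_R$, so we set $a_0=1$. For a polynomial $P$ of degree at most $N$, write $[P]=N^{-1}\ln|P|$. A *model* is a sequence of such systems, indexed by $N$, with two properties.

- **(H1)** $a_k=e^{NS(k/N)+o(N)}$ uniformly in $k$, where $S$ is continuous and concave on $[0,1]$.
- **(H2)** $[Z]$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $u$.

Property (H1) is equivalence of ensembles. It holds for lattice gases with bounded, finite-range, translation-invariant interactions [14]. Given (H1), property (H2) always holds along a subsequence. We call $u$ the free energy, omitting the factor $-\beta$. Its Riesz measure $\sigma=\nabla^2u/2\pi$ is the limiting distribution of zeroes.

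By (H1), $N^{-1}\ln Z(|z|)$ converges uniformly to the free energy $U$ of the reference system, which is dual to $S$:

$$U(z)=\max_m\,\{S(m)+m\ln|z|\},\qquad S(m)=\inf_{x\in\mathbb R}\,\{U(e^x)-mx\}. \tag{1}$$

The difference $\Delta=U-u$ is nonnegative and lower semicontinuous, and it vanishes on the sign-free axis $[0,\infty]$. Away from the zeroes, the average sign has modulus $e^{-N\Delta+o(N)}$.

We work on the Riemann sphere. Put $\ell(z)=\frac12\ln(1+|z|^2)$. At $z=\infty$, values and continuity of a free energy $v$ refer to $v-\ell$. Let $\Lambda$ be the set of accumulation points of the zeroes of $Z$ as $N\to\infty$. A *phase* is a component of the complement of $\Lambda$. These are phases of the original system, not of the glass.

We use four standard facts [15]. In the first two, $[P_N]-\ell$ is uniformly bounded above.

- **(F1)** Either $[P_N]-\ell\to-\infty$ uniformly, or a subsequence of $[P_N]$ converges in $L^1$ of the sphere to a subharmonic function.
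- **(F2)** If $[P_N]\to v$ in $L^1$, then $\limsup\max_E([P_N]-f)\le\max_E(v-f)$ for compact $E$ and continuous $f$. Where zeroes do not accumulate, $v$ is harmonic and the convergence is locally uniform.
- **(F3)** Subharmonic functions that agree on a domain agree on its closure, because a domain is not thin at its boundary points.
- **(F4)** Let $D$ be the interior of a finite union of closed grid squares. Replacing a subharmonic $v$ inside $D$ by the solution of the Dirichlet problem gives a subharmonic function $H_Dv\ge v$.

**Sampling:** A *procedure with exponent $\gamma>0$* makes at most $e^{\gamma N}$ draws. Before each draw it chooses any function $A(s)\in[-\infty,\infty)$, not identically $-\infty$, using the previous results and its own randomness. It then receives a configuration with probability proportional to $e^{A(s)-W_R(s)}$. At the end it performs any computation.

The procedure knows the configurations and the function $M$. It learns about $W_R$ only through the draws and through the prior information stated in each theorem. Reweighting, multicanonical sampling and heat-bath updates all fit this description.

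Our upper bounds need only real fields fixed in advance, combined as in the multiple histogram method [16].

**Lemma 1.** *There is a procedure with exponent $\gamma$ producing numbers $\hat a_k$ such that, for every model and every $0<t<\gamma/2$, with probability tending to one $Z$ belongs to the set of real polynomials*

$$\mathcal B_t=\Big\{\textstyle\sum_k p_kz^k:\ |p_k-\hat a_k|\le e^{-tN}\hat a_k\ \text{ for all }k\Big\}.$$

*On this event, every $P\in\mathcal B_t$ satisfies*

$$|P(z)-Z(z)|\le3e^{-tN}Z(|z|)\qquad(z\in\mathbb C). \tag{2}$$

*Proof.* Divide the draws equally among $A=xM$, with $x\in N^{-1/2}\mathbb Z$ and $|x|\le\sqrt N$. At field $x$, the value $M=k$ has probability $\pi_x(k)=a_ke^{kx}/Z(e^x)$.

By Dini's theorem, the infimum in (1) restricted to $|x|\le\sqrt N$ converges to $S(m)$ uniformly in $m$. The grid changes it by at most $N^{-1/2}$. Hence for each $k\ge1$ some grid field has $\pi_x(k)\ge e^{-o(N)}$, and then also $\pi_x(k-1)\ge e^{-o(N)}$, uniformly in $k$.

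Fix $t<t'<\gamma/2$. By Hoeffding's inequality, with probability tending to one all observed frequencies are within $e^{-t'N}$ of their means. For each $k$, use the field that maximizes the smaller of the frequencies of $k-1$ and $k$. This gives $a_k/a_{k-1}$ with relative error $e^{-t'N+o(N)}$. Multiplying these ratios gives $\hat a_k$. Inequality (2) follows term by term. ∎

**Twins:** A *$\gamma$-twin* of a model is a model with the same configurations and the same $M$, for which

$$\max_s|\tilde W_R(s)-W_R(s)|\le e^{-tN}$$

for some $t>\gamma/2$ and all large $N$. We write $\tilde Z$ and $\tilde u$ for its partition function and free energy.

*No procedure with exponent $\gamma$ can distinguish a model from a $\gamma$-twin.* Indeed, for any $A$ the likelihood ratio of one draw is $1+O(e^{-tN})$, so its relative entropy is $O(e^{-2tN})$. By the chain rule, the relative entropy of the whole run is $O(e^{(\gamma-2t)N})$. By Pinsker's inequality, the laws of the two runs approach each other in total variation. If the two models need incompatible answers, the procedure fails on one of them with probability at least $\frac12-o(1)$.

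All our lower bounds come from the following construction.

**Lemma 2.** *Let $\psi$ be subharmonic on $\mathbb C$, with $\psi(\bar z)=\psi(z)$ and $\psi\le U-t$ for some $t>\gamma/2$. Suppose that $\{\psi=u\}$ has zero area, and let $z_0\ne0$ satisfy $\psi(z_0)>-\infty$. There is a $\gamma$-twin $\tilde Z=Z+q$, with $|\tilde W_R-W_R|\le e^{-tN+o(N)}$, such that:*

*(i) $[q](z_0)\to\psi(z_0)$ and $\tilde u=\max(u,\psi)$.*

*(ii) The zeroes of $\tilde Z$ do not accumulate at a point outside $\Lambda$ if either $\psi<u$ there, or $\psi>u$ there and $\psi$ is harmonic nearby.*

*Proof.* Since $\psi\le\ell+{\rm const}$, its Riesz measure has mass at most one. Put the missing mass at $\infty$ to obtain a probability measure $\mu$, symmetric under conjugation. The Riesz representation on the sphere reads

$$\psi(z)=b+\int L(z,w)\,d\mu(w),\qquad L(z,w)=\ln|z-w|-\ell(w),\quad L(z,\infty)=0 ,$$

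with $b$ constant and $L(z,w)\le\ell(z)$. Draw $w_1,w_2,\dots$ independently from $\mu$ and set

$$q(z)=z\,e^{Nb}\prod_{i\le(N-1)/2}\frac{(z-w_i)(z-\bar w_i)}{1+|w_i|^2},$$

where a factor with $w_i=\infty$ means $1$. This polynomial is real, has degree at most $N$, and vanishes at $0$.

The map $w\mapsto L(\cdot,w)$ is continuous into $L^1$ of the sphere. By the law of large numbers, almost surely $[q]\to\psi$ both in $L^1$ and at $z_0$. Almost surely all $w_i$ lie in the support of $\mu$. Fix such a sequence.

By (F2) on the whole sphere, $[q]\le U-t+o(1)$ uniformly. Cauchy's inequality, (1) and (H1) then bound the coefficients:

$$|q_k|\le e^{-tN+o(N)}\inf_{r>0}e^{NU(r)}r^{-k}=e^{-tN+o(N)}a_k .$$

So $\tilde W_R(s)=W_R(s)-\ln(1+q_{M(s)}/a_{M(s)})$ is defined for large $N$. It obeys the stated bound and (H1), and its partition function is $Z+q$. Since $u\ne\psi$ almost everywhere, $[Z+q]\to\max(u,\psi)$ in measure, and by (F1) in $L^1$. This proves (i).

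For (ii), $[Z]\to u$ uniformly near the point. In the first case (F2) gives $q/Z\to0$ uniformly nearby. In the second case the point is neither $0$ nor $\infty$, because $\psi\le U-t<u$ at those two points. It also lies outside the support of $\mu$. So $q$ has no zeroes nearby, $[q]\to\psi$ uniformly there, and $Z/q\to0$. ∎

**Along a path:** The usual prior information is that the target can be reached from some other field without crossing a transition.

**Theorem 1.** *Consider a model, and a compact connected set $K\subset\mathbb C$ of zero area that lies in one phase and contains the target $z_0\neq0$. Put*

$$\gamma_K=2\min_K\Delta .$$

*(a) Let $\gamma>\gamma_K$, and let the $\eta$-neighbourhood of $K$ be free of zeroes for large $N$. A procedure with exponent $\gamma$ that is told only $K$ and $\eta$ computes $Z(z_0)$ with relative error $e^{-c\sqrt N}$, for some $c>0$, with probability tending to one.*

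*(b) Let $\gamma<\gamma_K$. There is a $\gamma$-twin for which $K$ also lies in one phase, and $\tilde u>u$ on $K$. Hence, for small enough $\eta$, no procedure with exponent $\gamma$ that is told only $K$ and $\eta$ finds even the free energy at $z_0$ for both models.*

*Proof of (a).* Fix $t$ with $\min_K\Delta<t<\gamma/2$. Put $\hat Z=\sum\hat a_kz^k$ and work on the event of Lemma 1. Uniformly on $K$,

$$|\hat Z(z)|/\hat Z(|z|)=e^{-N\Delta(z)+o(N)}+O(e^{-tN}).$$

Let $z_1$ maximize the left side over a $1/N$-net of $K$. Then $\Delta(z_1)\le\min_K\Delta+o(1)$. By (2), there is $\kappa>0$ such that $|\hat Z/Z-1|\le e^{-\kappa N}$ on a disc of fixed radius about $z_1$.

Let $g$ be a universal covering map from the unit disc onto the $\eta$-neighbourhood of $K$, with $g(0)=z_1$ and $g(r)=z_0$. Since $K$ has finite hyperbolic diameter, we can take $0\le r\le r_0<1$, with $r_0$ independent of $z_1$. By Schwarz's lemma, $g$ maps a fixed disc $|w|\le\rho<1$ into the disc about $z_1$ just found.

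The function $F=N^{-1}\ln(Z\circ g)$ is holomorphic in the unit disc. Its real part is bounded above, and is bounded below at $0$. By Carathéodory's inequality its Taylor coefficients obey $|F_j|\le C$ for $j\ge1$. With matching branches, those of $\hat F=N^{-1}\ln(\hat Z\circ g)$ obey $|\hat F_j-F_j|\le2e^{-\kappa N}\rho^{-j}$. For $n=\lfloor\sqrt N\rfloor$ we get

$$\Big|\sum_{j\le n}\hat F_jr^j-F(r)\Big|\le2(n+1)e^{-\kappa N}\rho^{-n}+\frac{Cr_0^{\,n+1}}{1-r_0}.$$

The procedure returns $\exp(N\sum_{j\le n}\hat F_jr^j)$.

*Proof of (b).* Choose $\gamma/2<t<t'<\min_K\Delta$. Let $D$ be the interior of the union of the closed squares of the grid $\delta\mathbb Z^2$ that meet $K$ or its mirror image. Then $K\subset D$, and the area of $D$ tends to zero with $\delta$.

We have $H_DU(z)=\mathbb E_z\,U(B_T)$, where $T$ is the exit time of a Brownian motion $B$ from $D$. For any starting point, $\mathbb P(T>\epsilon)\le{\rm area}(D)/2\pi\epsilon$. Since $U$ is continuous, $H_DU\to U$ uniformly as $\delta\to0$.

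For small $\delta$, the function $\psi=H_DU-t'$ therefore satisfies $\psi\le U-t$. It is harmonic near $K$, and $\psi\ge U-t'>u$ on $K$. The set $\{\psi=u\}$ has zero area for all but countably many $t'$. Lemma 2 applies. ∎

For $K=\{z_0\}$ this gives the bound of [1], now for every importance function and every estimator. For longer paths the bound at the target can be beaten. Once the model-independent Taylor coefficients of the maps $g$ are tabulated, the histograms in (a) are processed in polynomially many arithmetic operations.

**The general case:** We now let the procedure know about zeroes everywhere, and allow the target to lie among them. Define

$$\psi_t=\text{the largest subharmonic function below }\min(u,\,U-t), \tag{3}$$

$$\tau(z)=\sup\{t\ge0:\ \psi_t(z)=u(z)\}. \tag{4}$$

The largest function exists because the obstacle is upper semicontinuous and lies above $u-t$. It is symmetric under conjugation, and $\psi_t-\epsilon\le\psi_{t+\epsilon}\le\psi_t$. The obstacle $U-t$, with $t=\gamma/2$, is the noise level of the chaotic phase of [1].

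Call a closed set $\Gamma\supset\Lambda$ a *diagram* of the model if two conditions hold.

- Each point of $\Gamma$ lies on the boundary of a component of the complement that meets $(0,\infty)$.
- If some component does not meet $(0,\infty)$, then $u$ is finite and continuous.

For an Ising ferromagnet the unit circle is a diagram, by the Lee–Yang theorem [17].

**Theorem 2.** *Consider a model, numbers $\gamma,\epsilon>0$, and a target $z_0\in\mathbb C\setminus\{0\}$ with $u(z_0)>-\infty$.*

*(a) A procedure with exponent $\gamma$ that is told either $u$ or a diagram $\Gamma$ computes $Z(z_0)$ with error at most $e^{N(\psi_{\gamma/2}(z_0)+\epsilon)}$, with probability tending to one.*

*(b) This is optimal. There is a $\gamma$-twin with $\tilde u=u$, whose zeroes accumulate only on $\Lambda$, such that for large $N$*

$$|\tilde Z(z_0)-Z(z_0)|\ge e^{N(\psi_{\gamma/2}(z_0)-\epsilon)} .$$

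*(c) On each phase $\Omega$, the function $\tau$ is a constant $\tau(\Omega)\le\inf_\Omega\Delta$. For $z_0\in\Omega$ the threshold is $2\tau(\Omega)$, in the following sense.*

- *If $\gamma>2\tau(\Omega)$, the relative error in (a) is exponentially small for small $\epsilon$.*
- *If $\gamma<2\tau(\Omega)$, then for every compact $E$ disjoint from $\Lambda$ there is a $\gamma$-twin with no zeroes on $E$ for large $N$, and with $\tilde u(z_0)>u(z_0)$.*
- *If $\gamma<2\tau(\Omega)$, there is also a $\gamma$-twin with $\tilde u=u$, whose zeroes accumulate only on $\Lambda$, and with $|\tilde Z(z_0)/Z(z_0)|\to\infty$.*

*Proof of (a).* We may assume $\epsilon<\gamma$. Put $t=(\gamma-\epsilon)/2$. The procedure selects $P\in\mathcal B_t$ and returns $P(z_0)$. If told $u$, it minimizes the $L^1$ distance from $[P]$ to $u$. If told $\Gamma$, it minimizes the largest spherical distance from a zero of $P$ to $\Gamma$. Minimization to within $1/N$ is enough.

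Consider any sequence of outcomes with $Z\in\mathcal B_t$. The minimized quantity tends to zero, since it does so for $Z$. We claim that $[P]\to u$. This needs proof only when the procedure is told $\Gamma$.

By (2) and (F1), every subsequence of $[P]$ has a further subsequence with a subharmonic limit $v$. This limit is harmonic off $\Gamma$. Take a component of the complement of $\Gamma$ containing a point $x>0$. Near $x$ we have $\Delta<t/2$, so $P/Z\to1$ by (2). Thus $v=u$ near $x$, and hence on the whole component. By (F3), $v=u$ on $\Gamma$.

If there are other components, then $u$ is continuous. So the restriction of $v$ to the support of its Riesz measure is continuous. By the continuity principle for potentials [15], $v$ is continuous everywhere. Now $v-u$ is continuous, harmonic off $\Gamma$ and zero on $\Gamma$, so it vanishes. The claim follows.

Let $\phi$ be any subharmonic limit of $[P-Z]$ along a subsequence. The claim gives $\phi\le u$, and (2) gives $\phi\le U-t$. These hold almost everywhere, hence everywhere, so $\phi\le\psi_t$. By (F1) and (F2),

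$$\limsup\,[P-Z](z_0)\le\psi_t(z_0)\le\psi_{\gamma/2}(z_0)+\epsilon/2 .$$

The sequence of outcomes was arbitrary, so (a) follows from Lemma 1.

*Proof of (b).* Apply Lemma 2 to $\psi=\psi_{\gamma/2}-\epsilon/2$. It lies below both $u-\epsilon/2$ and $U-(\gamma+\epsilon)/2$.

*Proof of (c).* On a phase, $\psi_t-u$ is subharmonic and nonpositive. By the maximum principle it is either identically zero or everywhere negative, so $\tau$ is constant. Also, $\psi_t(z)=u(z)$ forces $t\le\Delta(z)$. If $\gamma>2\tau(\Omega)$, then $\psi_{\gamma/2}(z_0)<u(z_0)=\lim[Z](z_0)$, which gives the first item.

Now fix $\gamma/2<t_0<t<\tau(\Omega)$, and enlarge $E$ to contain $z_0$. The set $E$ meets finitely many phases. It splits into a compact part $E_+\ni z_0$, lying in phases where $\psi_t=u$, and a compact part $E_-$, on which $u-\psi_t$ has a positive lower bound.

Choose $\delta>0$ smaller than that bound and than $t-t_0$, such that $\{\psi_t+\delta=u\}$ has zero area. Apply Lemma 2 to $\psi=\psi_t+\delta$. It is harmonic and above $u$ near $E_+$, and below $u$ on $E_-$. For large $N$ the twin has no zeroes on $E$, and $|\tilde W_R-W_R|\le e^{-t_0N}$. Moreover

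$$u\le\tilde u\le u+\delta,\qquad \tilde u(z_0)=u(z_0)+\delta,\qquad|\tilde Z(z_0)/Z(z_0)|=e^{N\delta+o(N)} .$$

This is the second item. For the third, take compact sets $E_j$ exhausting the complement of $\Lambda$, with $\delta_j\to0$. At size $N$ use the twin numbered $j(N)$, where $j(N)\to\infty$ slowly enough. ∎

The liquid region $\{\Delta<\gamma/2\}$ of [1] is thus replaced by the region $\{\psi_{\gamma/2}<u\}$, which contains it. As $\gamma$ grows, each phase joins this region all at once.

**Walls of Lee–Yang zeroes:** A phase that meets $(0,\infty)$ has $\tau=0$. We next consider phases separated from that axis.

**Theorem 3.** *Consider a model, and a phase $\Omega$ with $\Delta>0$ on its closure.*

*(a) Suppose that $\overline\Omega$ meets the support of $\sigma$. Let $z_0\in\Omega$, and let $E$ be compact and disjoint from $\Lambda$. For some $\gamma>0$ there is a $\gamma$-twin with no zeroes on $E$ for large $N$, and with $\tilde u(z_0)>u(z_0)$.*

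*(b) Suppose that $\Omega$ is the inside of a Jordan curve $C$, and that all outside points near $C$ belong to one phase meeting $(0,\infty)$. Let $\omega$ be the equilibrium measure of $C$. Then*

$$\tau(\Omega)>0\quad\Longleftrightarrow\quad\sigma\ge c\,\omega\ \text{ for some }c>0 .$$

*Proof of (a).* Enlarge $E$ to contain $z_0$, and let $\Omega^*$ be the mirror image of $\Omega$. Both are bounded, since $\Delta(\infty)=0$. Cover their closures by a symmetric open set $D$ made of small grid squares. We can arrange that $\Delta\ge\Delta_0>0$ on $D$, and that $D$ misses $E\setminus(\Omega\cup\Omega^*)$. Put

$$\psi=(1-\lambda)u+\lambda H_Du-\delta .$$

Outside $D$ this equals $u-\delta$. Inside, $\psi-U\le-(1-\lambda)\Delta_0+\lambda\sup_D(H_Du-U)-\delta$. So $\psi\le U-\delta$ everywhere if $\lambda>0$ is small.

On the component of $D$ containing $\overline\Omega$, the function $H_Du-u$ is superharmonic and nonnegative. It is not identically zero, because $u$ is not harmonic there. Hence it is positive. For small $\delta$, therefore, $\psi$ is harmonic and exceeds $u$ near $E\cap(\Omega\cup\Omega^*)$. On the rest of $E$ it is below $u$. Choose $\delta$ so that $\{\psi=u\}$ has zero area, and apply Lemma 2 with $\gamma<2\delta$.

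*Proof of (b).* Let $G$ be the Green function of the outside of $C$ with pole at infinity, extended by zero. It is continuous and subharmonic, with Riesz measure $\omega$. Fix $0<\delta<1$ so small that $\Delta\ge\Delta_0>0$ on $\{G\le\delta\}$, and that $\{0<G\le\delta\}$ lies in the outer phase.

Suppose $\sigma\ge c\omega$. Then $u-c\min(G,1)=\max(u-cG,\,u-c)$ is subharmonic. It equals $u$ on $\Omega$, and lies below both $u$ and $U-\min(\Delta_0,c\delta)$. So $\tau(\Omega)\ge\min(\Delta_0,c\delta)$.

Conversely, suppose $\psi_t=u$ on $\Omega$ for some $t>0$. By (F3) the equality extends to $C$. In the outer phase, $u-\psi_t$ is superharmonic and nonnegative. It is at least $t$ on the positive axis, so it is positive throughout that phase. Choose $c>0$ with $u-\psi_t\ge c\delta$ on $\{G=\delta\}$. The minimum principle gives $u-\psi_t\ge cG$ on $\{0<G<\delta\}$.

Thus $v=u-cG$ satisfies $v\ge\psi_t$ near $C$, with equality on $C$. For $x\in C$ and every small circle about $x$,

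$$v(x)=\psi_t(x)\le\text{mean of }\psi_t\le\text{mean of }v .$$

Near $C$, the function $v$ is also upper semicontinuous, and harmonic off $C$. It is therefore subharmonic there, which means $\sigma\ge c\omega$. ∎

By (a), such a wall makes the free energy behind it exponentially costly whenever the zeroes are located only to a fixed resolution. Part (b) says when an exponential cost for $Z$ survives exact thermodynamic information. On a smooth wall $\omega$ is comparable to arc length, so the condition is that the line density of zeroes be bounded below. If a continuous density vanishes at a single point of the wall, the threshold of the entire enclosed phase is zero.

**An example: ferromagnet in a complex field:** For a ferromagnet satisfying (H1) and (H2), Theorem 2(a) needs no input beyond the Lee–Yang theorem. Off the unit circle, every $\gamma>0$ gives an exponentially small relative error.

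On the circle the field is purely imaginary, as for a $\theta$-term. There $2\tau$ is the threshold at which the error falls exponentially below the scale $e^{Nu}$ of the partition function. Its behaviour at the end of the arc of zeroes is fixed by the Yang–Lee edge exponent [18].

**Theorem 4.** *Consider a model for which $\sigma$ is supported on the arc $I=\{e^{i\theta}:\theta_e\le\theta\le2\pi-\theta_e\}$, with $0<\theta_e<\pi$, and $\Delta>0$ on $I$. Suppose that the density of $\sigma$ is comparable to $x^\alpha$, where $x$ is the angular distance to the nearer end and $\alpha>-\frac12$. Then*

$$\tau(e^{i\theta})\asymp(\theta-\theta_e)^{\alpha+1/2}\qquad\text{as }\theta\downarrow\theta_e .$$

*Proof.* Put $d=\theta-\theta_e$ and $z_0=e^{i\theta}$. Let $G_y$ and $\omega_y$ be the Green function and equilibrium measure of the arc $I$ shortened by $y$ at both ends. Uniformly for small $y$, the density of $\omega_y$ is comparable to $(x-y)^{-1/2}$ on $x>y$.

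For the lower bound, put $\bar G=\frac2d\int_{d/2}^dG_y\,dy$. Then $\bar G(z_0)=0$ and $\bar G\ge G_0$. Its Riesz density vanishes for $x<d/2$ and is at most $Cx^{-1/2}$ elsewhere. Take $\lambda=cd^{\alpha+1/2}$ with $c$ small. Since $\alpha+\frac12>0$, the measure $\sigma$ dominates the Riesz measure of $\lambda\bar G$. So $u-\lambda\min(\bar G,1)$ is subharmonic, and it equals $u$ at $z_0$.

Fix $0<\delta<1$ with $\Delta\ge\Delta_0>0$ on $\{G_0\le\delta\}$. The function just built lies below both $u$ and $U-\min(\Delta_0,\lambda\delta)$. Hence $\tau(z_0)\ge c\delta\,d^{\alpha+1/2}$ for small $d$.

For the upper bound, suppose $\psi_t(z_0)=u(z_0)$, and put $w=u-\psi_t\ge0$. Off $I$ the function $w$ is superharmonic, and $w\ge t$ on $[0,\infty]$. So $w/t$ dominates the harmonic measure of $[0,\infty]$ in the complement of $I\cup[0,\infty]$. By the minimum principle, this harmonic measure is at least $cG_0$ in a fixed neighbourhood of $I$.

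Now average over the circle of radius $3d$ about $z_0$. The mean of $\psi_t$ is at least $u(z_0)$. Jensen's formula for $G_0$ and for $u$ gives

$$ct\int\ln^+\frac{3d}{|\zeta-z_0|}\,d\omega_0(\zeta)\ \le\ \text{mean of }w\ \le\ \int\ln^+\frac{3d}{|\zeta-z_0|}\,d\sigma(\zeta).$$

The left side is at least $c't\,d^{1/2}$, and the right side is at most $Cd^{\alpha+1}$. Thus $t\le C'd^{\alpha+1/2}$. ∎

Take the mean-field ferromagnet studied in [1], with $0<\beta J<1$, and let $M$ count the up spins. Its entropy is concave, since $S''(m)=4\beta J-1/(m(1-m))$.

Kabluchko [19] proved that its zeroes have a limiting distribution on an arc $I$. The density is proportional to ${\rm Im}\,\zeta(\theta/2)$, where $\zeta(y)$ is the boundary value of the solution of $\zeta-\beta J\tan\zeta=y$ in the upper half-plane. It is positive inside the arc. The ends correspond to the simple critical points $\cos^2\zeta=\beta J$, so $\alpha=\frac12$.

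To check that $\Delta>0$ on $I$, use the Hubbard–Stratonovich formula

$$Z(e^h)\propto e^{Nh/2}\int e^{-Nx^2/2\beta J}\cosh^N(x+h/2)\,dx .$$

Since $|\cosh(x+h/2)|^2=\cosh^2(x+h_R/2)-\sin^2(h_I/2)$, we get $\Delta>0$ everywhere off the positive axis. Theorem 4 therefore applies. *The optimal exponent vanishes linearly at the edge, while that of reweighting stays bounded away from zero.*

**A second example: a hidden phase at $\theta=\pi$:** On a ring of $N$ sites place occupation numbers $n_i\in\{0,1\}$ and spins $\xi_i=\pm1$, and let $M=\sum n_i$. Fix a pattern $\nu_i\in\{0,1\}$ with $\lfloor mN\rfloor$ ones, and let $\chi_i$ be the indicator of $n_i=\nu_i$. For $0<c<1$, the positive nearest-neighbour weight $2^{-N}\prod_i(1+c\,\chi_i\chi_{i+1}\xi_i\xi_{i+1})$ gives, up to normalization,

$$Z(z)=(1+z)^N+c^Nz^{\lfloor mN\rfloor}.$$

Here $U=\ln(1+|z|)$ and $u=\max(\ln|1+z|,\ \ln c+m\ln|z|)$. The target $z_0=-1$ lies in a phase $\Omega$ where the second term dominates. Reweighting needs the exponent $2\ln(2/c)$.

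- For $m=\frac13$ and $c>2^{-2/3}$, the phase $\Omega$ contains the segment $[-1,-\frac12]$. The subharmonic function $\ln c+\frac13\ln|z|$ lies below $u$ and equals it on $\Omega$. Its distance below $U$ is smallest at $|z|=\frac12$, where it is $\Delta(-\frac12)$. So $\tau(\Omega)\ge\Delta(-\frac12)$, and Theorem 2(c) gives equality. The threshold is exactly $2\ln(3\cdot2^{-2/3}/c)$.
- For $m=0$, the phase is the disc $|1+z|<c$. The constant $\ln c$ and the boundary point $-1+c$ give $\ln(1/c)\le\tau(\Omega)\le\ln((2-c)/c)$. As $c\to1$ the threshold tends to zero, while the exponent of reweighting tends to $2\ln2$.

**Conclusions:** For models satisfying (H1) and (H2), the average sign at the target fixes the sampling cost when nothing is known beyond a small neighbourhood. A thin zero-free path lowers the exponent to $2\min_K\Delta$, and full thermodynamic information lowers it to $2\tau$. In both cases a fixed grid of real fields attains the optimum, so no adaptive importance function improves the exponent.

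These results have three limits. First, we count draws and not the time needed to produce them, and we do not claim that the minimization in Theorem 2(a) is fast. Second, a twin differs from the model by an exponentially small function of $M$, which need not be a local interaction. The twin of a ferromagnet in Theorem 2(b) has zeroes that approach the circle but need not lie on it. Methods that exploit the exact form of the Hamiltonian are therefore outside the lower bounds. Third, for intermediate information, such as a thick zero-free domain containing the target, our results place the exponent between $2\tau$ and twice the infimum of $\Delta$ on the domain. Its exact value in that case remains open.
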